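# Convergence of explicit iterative methods for nonexpansive mappings in Hilbert spaces is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study one-step iterative methods built from a mapping $T$ by finitely many evaluations and by affine combinations with constant rational coefficients of either sign. We prove that no algorithm can decide, from the coefficients, whether such a method converges weakly to a fixed point for every nonexpansive mapping with a fixed point on every real Hilbert space. This remains true when the number of evaluations per step is fixed at a sufficiently large value. We obtain the same conclusion for the strong convergence of the associated hybrid viscosity method, for contractions with a given rational constant, and for gradient methods on smooth convex or strongly convex functions. For contractions, the problem is exactly as hard as the halting problem. Our divergent examples are infinite-dimensional. Negative coefficients are essential, since methods that use only convex combinations admit a simple test.

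**Keywords:** nonexpansive mapping; fixed point problem; variational inequality; viscosity method; first-order method; undecidability

## 1 Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A mapping $T:H\to H$ is $k$-Lipschitzian if $\|Tx-Ty\|\le k\|x-y\|$ for all $x,y$. It is nonexpansive if $k=1$ and a contraction if $k<1$. We consider the problem of finding $x\in H$ with
$$Tx=x, \tag{1.1}$$
and we write $\operatorname{Fix}(T)$ for its solution set.

Let $P_C$ be the projection onto a nonempty closed convex set $C$. Suppose that $G$ is $\alpha$-inverse strongly monotone, that is, $\langle Gx-Gy,x-y\rangle\ge\alpha\|Gx-Gy\|^2$. For $T=P_C(I-2\alpha G)$, problem (1.1) is the variational inequality
$$x\in C,\qquad \langle Gx,y-x\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$
For $T=2J-I$, where $J$ is the resolvent of a monotone bifunction $F_1$ and a convex function $\varphi$ (see [1]), it is the mixed equilibrium problem
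$$x\in C,\qquad F_1(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C. \tag{1.3}$$

Many methods for these problems descend from the averaged iteration of Mann [2]. In 1974, Ishikawa [3] added a second stage:
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT\big((1-\beta_n)x_n+\beta_nTx_n\big). \tag{1.4}$$
Noor [4] added a third, and the extragradient method of Korpelevich [5] has a similar structure. To obtain strong convergence, Halpern [6], Yamada [7] and Ceng et al. [8] combined a fixed point step with a vanishing strongly monotone term. In 2014, Bnouhachem and Chen [9] proposed the method
$$x_{n+1}=P_C\big[\alpha_n\rho U(x_n)+\gamma_nx_n+\big((1-\gamma_n)I-\alpha_n\mu F\big)W_n(x_n)\big]. \tag{1.5}$$
Here $U$ is Lipschitzian, $F$ is Lipschitzian and strongly monotone, and the inner formula $W_n$ combines steps for an equilibrium problem, a variational inequality and two nonexpansive mappings.

Each of these works fixes one formula, often chosen to contain earlier ones, and gives sufficient conditions for its convergence. The natural goal of this line of work is a criterion that tells, for any formula, whether it converges. We consider this question in its simplest setting, with one mapping and constant coefficients.

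**Definition 1.1** A *scheme* $\Phi$ with $s$ stages is a list of rational numbers $\lambda_{ij}$ $(1\le j<i\le s)$ and $\lambda_j$ $(1\le j\le s)$. It assigns to $T:H\to H$ the mapping $\Phi_T$ given by
$$y_i=x-\sum_{j<i}\lambda_{ij}(y_j-Ty_j)\quad(1\le i\le s),\qquad \Phi_T(x)=x-\sum_{j=1}^s\lambda_j(y_j-Ty_j). \tag{1.6}$$
Let $0<k\le1$. The scheme is *$k$-convergent* if, for every $H$, every $k$-Lipschitzian $T:H\to H$ with $\operatorname{Fix}(T)\ne\emptyset$ and every $x_0\in H$, the sequence $x_{n+1}=\Phi_T(x_n)$ converges to a fixed point of $T$. Convergence is meant weakly if $k=1$ and strongly if $k<1$.

Since $Ty=y-(y-Ty)$, every formula obtained from $x$ by applying $T$ and taking rational affine combinations has the form (1.6).

There are powerful tools for analyzing such methods automatically. Performance estimation [10–12] computes the worst case over a prescribed number of steps. Integral quadratic constraints [13] and Lyapunov searches [14] produce certificates of convergence, and the search for cycles in [15] produces certificates of divergence. These tools leave open whether some procedure settles every case.

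Undecidability is known for related questions, such as the stability of systems with a specified piecewise affine nonlinearity [16, 17] and the boundedness of matrix products taken in arbitrary order [18]. Noncomputability of fixed points and rates for individual nonexpansive mappings is studied in [19]. In Definition 1.1, however, the order of operations is fixed, and the nonlinearity is unknown, so it cannot be programmed. To our knowledge, no undecidability result was known in this setting.

In this paper, we prove that there is an integer $s_0$ such that $k$-convergence of schemes with $s_0$ stages is undecidable for every rational $k\in(0,1]$ (Theorem 3.1). We also prove that it is undecidable whether (1.5), with $C=H$ and $W_n=\Phi_T$, converges strongly for all admissible data (Theorem 3.2). Hence no effectively checkable conditions on the coefficients can be both necessary and sufficient.

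The main idea is to use the Lipschitz inequality between *all pairs* of iterations. Our scheme moves strictly closer to every fixed point unless certain auxiliary vectors rotate with prescribed frequencies. If they do, the time lag between two iterations runs densely through a torus, and the Lipschitz inequalities become functional inequalities on that torus. These are solvable exactly when a counter machine runs forever. The coding of counters by powers of $1/2$ comes from the theory of hybrid systems [20]. Dense rotations with rational entries are familiar from work on linear recurrences [21], and the construction of worst cases by interpolation follows [11, 12].

## 2 Preliminaries

We first collect the known results that we need.

**Lemma 2.1** [22] *Let $T:H\to H$ be nonexpansive with $\operatorname{Fix}(T)\neq\emptyset$, and let $x_n-Tx_n\to0$. Then every weak cluster point of $\{x_n\}$ lies in $\operatorname{Fix}(T)$. If, in addition, $\{\|x_n-p\|\}$ is nonincreasing for every $p\in\operatorname{Fix}(T)$, then $\{x_n\}$ converges weakly.*

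**Assumption 2.1** The mapping $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $U:H\to H$ is $\tau$-Lipschitzian, and:

(A1) $0<\mu<2\eta/\kappa^2$, $\rho\ge0$ and $\rho\tau<\nu:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$;

(A2) $\alpha_n,\gamma_n\ge0$, $\alpha_n+\gamma_n<1$, $\alpha_n\to0$, $\gamma_n\to0$ and $\sum_n\alpha_n=\infty$.

**Lemma 2.2** [7] *Under Assumption 2.1, $I-t\mu F$ is $(1-t\nu)$-Lipschitzian for $0\le t\le1$.*

In particular, $I-\mu F+\rho U$ is a contraction. So, if $T$ is nonexpansive and has a fixed point, there is a unique $z\in\operatorname{Fix}(T)$ with
$$\langle\rho U(z)-\mu F(z),x-z\rangle\le0,\quad\forall x\in\operatorname{Fix}(T). \tag{2.1}$$

**Lemma 2.3** [23, 24] *Let $(x_i,g_i,\psi_i)$ be any family in $H\times H\times\mathbb R$ such that, for all $i,j$,*
$$\big|\psi_i-\psi_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle\big|\le\tfrac14\big(\|x_i-x_j\|^2-\|g_i-g_j\|^2\big). \tag{2.2}$$
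*Then there is a differentiable $\psi:H\to\mathbb R$ with nonexpansive gradient such that $\psi(x_i)=\psi_i$ and $\nabla\psi(x_i)=g_i$ for all $i$.*

**Lemma 2.4** (see [25]) *Let $T_N:H_N\to H_N$, $N\ge1$, be $k$-Lipschitzian mappings of Hilbert spaces with $\sup_N\|T_N0\|<\infty$, and let $\mathcal U$ be a free ultrafilter. The bounded sequences $(x_N)$, $x_N\in H_N$, with the inner product $\lim_{\mathcal U}\langle x_N,y_N\rangle$ and modulo null vectors, form a Hilbert space. On this space, $(x_N)\mapsto(T_Nx_N)$ is well defined and $k$-Lipschitzian.*

A *two-counter machine* has two nonnegative integer counters and finitely many states, including $q_{\rm in}$ and $q_{\rm halt}$. Each state other than $q_{\rm halt}$ carries one instruction of one of two kinds:

- add 1 to counter $i$ and go to $q'$;
- if counter $i$ is zero, go to $q'$; otherwise subtract 1 from it and go to $q''$.

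On input $r_0\ge0$, the machine starts in $q_{\rm in}$ with counters $(r_0,0)$.

**Lemma 2.5** [26] *There is a two-counter machine $\mathcal M$ whose set of halting inputs is many-one complete among the recursively enumerable sets. In particular, this set is undecidable.*

We fix such a machine. We also fix $\theta=(\theta_1,\dots,\theta_4)$ by
$$e^{i\theta_1}=\frac{2+i}{2-i},\quad e^{i\theta_2}=\frac{3+2i}{3-2i},\quad e^{i\theta_3}=\frac{4+i}{4-i},\quad e^{i\theta_4}=\frac{5+2i}{5-2i}.$$
Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Complex Hilbert spaces will be regarded as real ones.

**Lemma 2.6** *For $\omega\in\mathbb Z^4\setminus\{0\}$, the numbers $\cos(\omega\cdot\theta)$ and $\sin(\omega\cdot\theta)$ are rational and nonzero. The sequence $\{n\theta\}_{n\ge0}$ is dense in $\mathbb T^4$.*

*Proof* The eight numerators and denominators are pairwise nonassociate Gaussian primes. By unique factorization, $e^{i\omega\cdot\theta}\in\mathbb Q(i)\setminus\{\pm1,\pm i\}$. This gives the first assertion, and Kronecker's theorem gives the second. □

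The unit vectors $\zeta_n=\frac12(e^{in\theta_1},\dots,e^{in\theta_4})\in\mathbb C^4$ satisfy
$$\|\zeta_n-\zeta_l\|^2=\sum_{j=1}^4\sin^2\frac{(n-l)\theta_j}{2}. \tag{2.3}$$

The following notion links machines to schemes.

**Definition 2.1** A *signal* is a sequence $w=\{w_n\}_{n\ge0}$ of unit vectors. Its *kernel* is $K_w(n,l)=\langle w_n,w_l\rangle$. A *system* in unknown signals $w^1,\dots,w^m$ consists of finitely many relations
$$\sum_j\big(\sigma_jw^j_n+\sigma'_jw^j_{n+1}\big)=0,\quad\forall n, \tag{2.4}$$
one of which is $w^1_{n+1}=w^1_n$, and finitely many nontrivial inequalities
$$\sum_j\sigma_jK_{w^j}(n,l)\ge0,\quad\forall n,l,\qquad\text{where }\sum_j\sigma_j=0. \tag{2.5}$$
All coefficients are rational. The system is *simple* if each inequality is a *comparison* $K_{w^i}\le K_{w^j}$, that is,
$$\|w^j_n-w^j_l\|\le\|w^i_n-w^i_l\|,\quad\forall n,l. \tag{2.6}$$
A solution may lie in any Hilbert space. It is *regular* if $\|w^j_n-w^j_l\|\le8\|\zeta_n-\zeta_l\|$ for all $j,n,l$.

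**Lemma 2.7** *From a system $\Sigma$ one can compute a simple system $\Sigma'$, with additional unknowns, such that every solution of $\Sigma'$ restricts to a solution of $\Sigma$, and every regular solution of $\Sigma$ extends to a regular solution of $\Sigma'$. The numbers of unknowns and inequalities of $\Sigma'$ depend only on those of $\Sigma$.*

*Proof* Let $u^1,\dots,u^{4m}$ list each unknown four times. Every nonnegative rational number is a sum of four rational squares. After normalization, (2.5) therefore reads
$$\sum_i\beta_i^2K_{u^i}\le\sum_i\beta_i'^2K_{u^i},\qquad \beta_i,\beta'_i\in\mathbb Q,\quad\sum_i\beta_i^2=\sum_i\beta_i'^2=1.$$
Add unknowns $\tilde u^i$ with $K_{\tilde u^i}=K_{u^i}$, which amounts to two comparisons for each $i$. For each $\epsilon\in\{\pm1\}^{4m}$, add unknowns $V^\epsilon,W^\epsilon$, and replace the inequality by the conditions
$$V^\epsilon=\sum_i\epsilon_i\beta_i\tilde u^i,\qquad W^\epsilon=\sum_i\epsilon_i\beta'_i\tilde u^i,\qquad K_{V^\epsilon}\le K_{W^\epsilon}.$$
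Averaging over $\epsilon$ removes the cross terms and recovers the original inequality.

Conversely, given a regular solution, let the $\tilde u^i$ be linearly isometric copies of the $u^i$ in mutually orthogonal spaces. Then $K_{V^\epsilon}=\sum_i\beta_i^2K_{u^i}$ and $K_{W^\epsilon}=\sum_i\beta_i'^2K_{u^i}$. Hence $V^\epsilon,W^\epsilon$ are signals that satisfy the comparison and the regularity bound. We treat every inequality in this way. □

## 3 The proposed method and its properties

In this section, we attach a scheme to each simple system and relate its convergence to the unsolvability of the system. We then attach a system to each input of $\mathcal M$.

Let $\Sigma$ be a simple system with $m$ unknowns and comparisons $K_{w^{i_r}}\le K_{w^{j_r}}$, $1\le r\le d$. Put $M=2m+d$. On $\mathbb R^M$, consider the equations
$$\sum_{j=1}^m(\sigma_jy_j+\sigma'_jy_{m+j})=0\ \text{ for each relation (2.4)},\qquad y_{2m+r}=y_{j_r}\ \ (1\le r\le d). \tag{3.1}$$
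Let $\Pi$ be the matrix of the orthogonal projection onto their solution space. It is rational and computable. It also acts on $H^M$, as the orthogonal projection onto the tuples that satisfy (3.1).

Let $S:H\to H$ be nonexpansive. The *gate* with number $g\ge1$ is the mapping
$$(b,v)\longmapsto S(16g\,b+v)-S(16g\,b).$$
Its value has norm at most $\|v\|$. Denote the first $2+m+2d+M$ gates by $B$, $B'$, $E_j$ $(j\le m)$, $L_r$, $L'_r$ $(r\le d)$ and $R_i$ $(i\le M)$. For $a\in H$, define $\Psi_S(a)$ by
$$
\begin{aligned}
&\hat a=B(a,a),\qquad a^+=B'(\hat a,\hat a),\\
&w^j=E_j(a,a),\qquad w^{m+j}=E_j(a^+,a^+)\qquad(1\le j\le m),\\
&w^{2m+r}=L'_r\big(w^1,L_r(w^1,w^{i_r})\big)\qquad(1\le r\le d),\\
&\Psi_S(a)=\frac1{M+1}\Big(a^++\sum_{i=1}^MR_i\big(\hat a,(\Pi w)^i\big)\Big),\qquad w=(w^1,\dots,w^M).
\end{aligned}\tag{3.2}
$$

**Algorithm 3.1** Let $k\in(0,1]$ be rational, let $T:H\to H$ be $k$-Lipschitzian, and put $A=(I-T)/(1+k)$. Starting from $x_0\in H$, compute
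$$
\begin{cases}
a_n=Ax_n,\qquad y_n=x_n-a_n,\\
v_n=\Psi_{S_n}(a_n),\quad\text{where }S_n=k^{-1}T(y_n+\cdot\,),\\
u_n=\frac12v_n+\frac1{4k}\big[T(y_n-v_n)-T(y_n+v_n)\big],\\
x_{n+1}=y_n-A(y_n-u_n).
\end{cases}\tag{3.3}
$$

**Remark 3.1** Gates use only differences of values of $T$. Hence (3.3) is a scheme $x_{n+1}=\Phi_T(x_n)$ in the sense of Definition 1.1. Its coefficients are computable from $\Sigma$ and $k$, and its number of stages depends only on $m$ and $d$. In (3.2), $a^+$ is a proposal for the next residual, while $w^j$ and $w^{m+j}$ play the roles of the present and next values of the $j$th signal. Any violation of (3.1) shortens $\Psi_S(a)$.

**Lemma 3.1** *We have $\|\Psi_S(a)\|\le\|a\|$ for all $a$. If some sequence $a_{n+1}=\Psi_S(a_n)$ has constant positive norm, then $\Sigma$ has a solution.*

*Proof* The vectors $\hat a$, $a^+$ and $w^i$ have norm at most $\|a\|$. By convexity of $\|\cdot\|^2$,
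$$(M+1)\|\Psi_S(a)\|^2\le\|a^+\|^2+\sum_i\|(\Pi w)^i\|^2\le\|a^+\|^2+\sum_i\|w^i\|^2\le(M+1)\|a\|^2.$$
If equality holds throughout, then strict convexity gives $\Psi_S(a)=a^+$. Moreover, $\Pi w=w$ and $\|w^i\|=\|a\|$ for all $i$.

Now let $\{a_n\}$ be as in the statement, and let $w^i_n$ be the vectors (3.2) for $a=a_n$. Since $a_n^+=a_{n+1}$, we have $w_n^{m+j}=w^j_{n+1}$. Thus (3.1) gives the relations (2.4). In particular, $w^1_n=w^1_0$ for all $n$, and so
$$w_n^{j_r}=L'_r\big(w^1_0,L_r(w^1_0,w_n^{i_r})\big).$$
The right-hand side is a nonexpansive function of $w_n^{i_r}$ that does not depend on $n$. This gives (2.6). Hence the signals $\{w^j_n/\|a_0\|\}$, $j\le m$, solve $\Sigma$. □

For $x\in H$, let $a,y,v,u$ be the vectors that one step of (3.3) computes from $x$. Put
$$\Delta(x)=\|a\|^2-\|u\|^2+\|u+A(y-u)\|^2.$$

**Lemma 3.2** *Let $T$ be $k$-Lipschitzian.*

(a) *We have $\Delta(x)\ge0$ and*
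$$\|\Phi_T(x)-p\|^2\le\|x-p\|^2-\Delta(x),\quad\forall p\in\operatorname{Fix}(T). \tag{3.4}$$

(b) *If $Ax_0\ne0$ and $\Delta(x_n)=0$ for all $n$, then $\Sigma$ has a solution.*

(c) *If $\Sigma$ has no solution, then there is an integer $N\geq1$, independent of $H$, $T$ and $x$, such that*
$$\|Ax\|^2\le N\sum_{i=0}^{N-1}\Delta\big(\Phi_T^i(x)\big). \tag{3.5}$$

*Proof* (a) The vector $u$ is the midpoint of $v$ and $[T(y-v)-T(y+v)]/(2k)$. Both have norm at most $\|v\|\le\|a\|$. Hence $\Delta(x)\ge0$.

Let $p\in\operatorname{Fix}(T)$. Since $\|Tx-p\|\le k\|x-p\|$,
$$(1+k)^2\langle Ax,x-Ax-p\rangle=k\|x-p\|^2+(1-k)\langle x-p,Tx-p\rangle-\|Tx-p\|^2\ge0.$$
Thus $\langle Ax,x-p\rangle\ge\|Ax\|^2$ for every $x$. Applying this at $x$ and at $y-u$, with $b=A(y-u)$, we get
$$\|y-p\|^2\le\|x-p\|^2-\|a\|^2$$
and
$$\|y-b-p\|^2\le\|y-p\|^2-\|b\|^2-2\langle b,u\rangle=\|y-p\|^2+\|u\|^2-\|u+b\|^2.$$
Together these give (3.4).

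(b) Let $\Delta(x)=0$. Then $\|u\|=\|v\|=\|a\|$, so $u=v$ and $T(y-v)-T(y+v)=2kv$. Also $A(y-v)=-v$, which means that $T(y-v)=y+kv$. It follows that $T(y+v)=y-kv$. Therefore
$$\Phi_T(x)=y+v,\qquad A\Phi_T(x)=v.$$
Along the given sequence we thus have $y_{n+1}=y_n$, $a_{n+1}=v_n$ and $\|a_{n+1}\|=\|a_n\|$. Hence $S_n=S_0$ for all $n$, and Lemma 3.1 applies.

(c) Suppose that, for each $N$, (3.5) fails for some $k$-Lipschitzian $T_N:H_N\to H_N$ at some point. The construction commutes with translations and dilations. So we may assume that this point is $0$ and that $\|T_N0\|=1+k$. Then the first $N$ values of $\Delta$ along its orbit are less than $1/N$.

Let $T$ be the mapping given by Lemma 2.4. Each step of (3.3) for $T$ is computed coordinatewise. Hence $\|A0\|=1$ and $\Delta(\Phi^n_T(0))=0$ for all $n$. By (b), $\Sigma$ has a solution, which is a contradiction. □

We now turn to the converse. Let $H_0=\mathbb Re\oplus\mathbb C^4$ with $\|e\|=1$, and define the unit vectors
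$$\xi(s,n)=se+\sqrt{1-s^2}\,\zeta_n,\qquad \tfrac14\le s\le\tfrac34,\quad n\ge0.$$

**Lemma 3.3** *Suppose that $\Sigma$ has a regular solution. Then there are a space $H\supset H_0$ isometric to $\ell^2$ and a function $\psi:H\to\mathbb R$ with nonexpansive gradient such that $T=k\nabla\psi$ equals $-kI$ on the closed unit ball and*
$$\Phi_T\big(\xi(s,n)\big)=\xi(1-s,n+1),\quad\forall s,n. \tag{3.6}$$

*Proof* Let the signals $w^j$ of the solution lie in a separable infinite-dimensional space $H_1$. Let $\Lambda$ be a linear isometry of $H_0\oplus H_1$ onto a further space $H_2$, and put $H=H_0\oplus H_1\oplus H_2$.

With $c=\sqrt{1-s^2}$ and $c'=\sqrt{1-s'^2}$, we have
$$\|\xi(s,n)-\xi(s',l)\|^2=(s-s')^2+(c-c')^2+cc'\|\zeta_n-\zeta_l\|^2.$$
Here $7/16\le cc'\le1$ and $(c-c')^2\le\frac97(s-s')^2$. Thus
$$\tfrac7{16}D^2\le\|\xi(s,n)-\xi(s',l)\|^2\le\tfrac{16}7D^2,\qquad D^2=(s-s')^2+\|\zeta_n-\zeta_l\|^2. \tag{3.7}$$
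Write $\xi=\xi(s,n)$ and $\xi^+=\xi(1-s,n+1)$. By (2.3), (3.7) and regularity, the mappings $\xi\mapsto\xi^+$ and $\xi\mapsto w^j_n$ are $16$-Lipschitzian.

To each gate we assign the following triples $(b,v,o)$ of unit vectors, for all $s$ and $n$. The gate is intended to map $(b,v)$ to $o$.

| Gate | $b$ | $v$ | $o$ |
|---|---|---|---|
| $B$ | $\xi$ | $\xi$ | $\Lambda\xi^+$ |
| $B'$ | $\Lambda\xi^+$ | $\Lambda\xi^+$ | $\xi^+$ |
| $E_j$ | $\xi$ | $\xi$ | $w^j_n$ |
| $L_r$ | $w^1_0$ | $w^{i_r}_n$ | $\Lambda w^{i_r}_n$ |
| $L'_r$ | $w^1_0$ | $\Lambda w^{i_r}_n$ | $w^{j_r}_n$ |
| $R_i$ | $\Lambda\xi^+$ | any unit vector of $H_1$ | $\xi^+$ |

Any two triples $(b,v,o)$ and $(b',v',o')$ of the gate with number $g$ satisfy:

(i) $o$ and $o'$ are orthogonal to $b-b'$, $v$ and $v'$;

(ii) $\|16g(b-b')+v\|\ge1$;

(iii) $\|16g(b-b')+v-v'\|\ge\|o-o'\|$.

Property (i) follows from the orthogonality of $H_0,H_1,H_2$. Property (ii) holds because $\langle b-b',v\rangle\ge0$ in every row. Property (iii) follows from the Lipschitz bounds in the rows $B$ and $E_j$, from the isometry of $\Lambda$ in the rows $B'$ and $L_r$, from (2.6) in the row $L'_r$, and from $H_1\perp H_2$ in the row $R_i$.

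We prescribe the following data (point, gradient, value):
$$(16g\,b,\,0,\,0)\ \text{ and }\ (16g\,b+v,\,o,\,0)\ \text{ for each triple of gate }g,\qquad \big(x,-x,-\tfrac12\|x\|^2\big)\ \text{ for }\|x\|\le1.$$
For two data of the same gate, the left-hand side of (2.2) vanishes by (i), and the right-hand side is nonnegative by (ii) and (iii). For two data in the unit ball, both sides vanish. The points of gate $g$ have norm in $[16g-1,16g+1]$, so in every remaining case the two points are at a distance $R\ge14$. Then the left-hand side is at most $\frac12+R$, and the right-hand side is at least $\frac14(R^2-4)>\frac12+R$.

Lemma 2.3 now gives $\psi$. For $S=\nabla\psi$, every gate acts as in the table. Taking $a=\xi$ in (3.2), we obtain
$$\hat a=\Lambda\xi^+,\quad a^+=\xi^+,\quad w^j=w^j_n,\quad w^{m+j}=w^j_{n+1},\quad w^{2m+r}=w_n^{j_r}.$$
This tuple satisfies (3.1). Hence $\Pi w=w$ and $\Psi_S(\xi)=\xi^+$.

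Finally, take $T=kS$ and $x=\xi$ in (3.3). Since $A=I$ on the unit ball, we get $a=\xi$, $y=0$, $u=v=\xi^+$ and $\Phi_T(x)=\xi^+$. □

**Lemma 3.4** *From an input $r_0$ one can compute a simple system such that:*

(a) *if $\mathcal M$ halts on $r_0$, the system has no solution;*

(b) *otherwise, it has a regular solution.*

*The numbers of its unknowns and comparisons do not depend on $r_0$.*

*Proof* By Lemma 2.7, it suffices to construct a system, not necessarily simple, with these properties.

*Step 1: the system.* For each $\omega\in\mathbb Z^4$ with $0<|\omega|_1\le4$, put $\beta=\omega\cdot\theta$ and introduce unknowns $c^\omega,\tilde c^\omega$ with the relations
$$c^\omega_{n+1}=\cos\beta\;c^\omega_n+\sin\beta\;\tilde c^\omega_n,\qquad \tilde c^\omega_{n+1}=-\sin\beta\;c^\omega_n+\cos\beta\;\tilde c^\omega_n.$$
By Lemma 2.6, the coefficients are rational, and $\|c_1^\omega\|=1$ forces $c^\omega_0\perp\tilde c^\omega_0$. Hence $K_{c^\omega}(n,l)=\cos((n-l)\,\omega\cdot\theta)$. The constant signal $w^1$ has kernel $1$.

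Put $t_j=\sin^2((n-l)\theta_j/2)$, $t^0=(t_1,t_2)$ and $t^1=(t_3,t_4)$. By the product formula for cosines, every rational polynomial in $t_1,\dots,t_4$ of degree at most $4$ is a rational combination of the above kernels. If the polynomial vanishes at $0$, the coefficients of this combination sum to zero. Such polynomials may therefore be used as terms in (2.5).

We code the counters $(n_1,n_2)$ by the point $(2^{-n_1},2^{-n_2})\in[0,1]^2$. An instruction of the first kind gives one edge between states, an increment. An instruction of the second kind gives two edges, a zero test and a decrement. For an edge $\mathsf e$ acting on counter $i$, let $D_{\mathsf e}$ multiply the $i$th coordinate by $\frac12$, $1$ or $2$, respectively. For $t,t'\in[0,1]^2$, put
$$p_{\mathsf e}(t,t')=\|t'-D_{\mathsf e}t\|^2+\begin{cases}t_i^2(1-t_i)^2&\text{if $\mathsf e$ is a zero test},\\0&\text{otherwise},\end{cases}$$
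$$p_{\rm in}(t)=t_1\big(\delta\,2^{-13r_0}-\|t-(2^{-r_0},1)\|^2\big).$$
Here $\delta\in(0,1/64]$ is a rational constant, independent of $r_0$, which is chosen in Step 4.

For each state $q$ and each $\iota\in\{0,1\}$, introduce unknowns $u^+_{q,\iota}$ and $u^-_{q,\iota}$, and write $\Gamma_{q,\iota}=K_{u^+_{q,\iota}}-K_{u^-_{q,\iota}}$. The inequalities of the system are
$$1-K_{u^\pm_{q,\iota}}\le t^\iota_1+t^\iota_2, \tag{3.8}$$
$$\Gamma_{q_{\rm in},0}\ge p_{\rm in}(t^0),\qquad\Gamma_{q_{\rm halt},\iota}\le0, \tag{3.9}$$
$$\Gamma_{q',1-\iota}\ge2^{-13}\,\Gamma_{q,\iota}-p_{\mathsf e}(t^\iota,t^{1-\iota})\quad\text{for each edge }\mathsf e:q\to q'. \tag{3.10}$$

We number the configurations of the run on input $r_0$ by $r=r_0,r_0+1,\dots$. Let $q_r$ be the state, $P_r$ the code of the counters and $\mathsf e_r$ the edge taken at time $r$. Then
$$P_{r+1}=D_{\mathsf e_r}P_r,\qquad p_{\mathsf e_r}(P_r,P_{r+1})=0,\qquad P_{r,i}\ge2^{-r}\quad(i=1,2).$$
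For $h\in\mathbb T^2$, write $t(h)=(\sin^2(h_1/2),\sin^2(h_2/2))$. Put $\theta^0=(\theta_1,\theta_2)$ and $\theta^1=(\theta_3,\theta_4)$.

*Step 2: proof of* (a). Suppose that the system has a solution. By (3.8), the $n$th term of $u^\pm_{q,\iota}$ is a Lipschitz function of $n\theta^\iota\in\mathbb T^2$. Hence there are continuous functions $f_{q,\iota}$ on $\mathbb T^2$ with $\Gamma_{q,\iota}(n,0)=f_{q,\iota}(n\theta^\iota)$.

The pairs $(n\theta^0,n\theta^1)$ are dense in $\mathbb T^2\times\mathbb T^2$. Thus (3.9) and (3.10) imply, for *all* $h,h'\in\mathbb T^2$,
$$f_{q_{\rm in},0}(h)\ge p_{\rm in}(t(h)),\qquad f_{q_{\rm halt},\iota}(h)\le0,$$
$$f_{q',1-\iota}(h')\ge2^{-13}f_{q,\iota}(h)-p_{\mathsf e}(t(h),t(h')).$$
Choose $h_r$ with $t(h_r)=P_r$, and let $\iota_r\equiv r-r_0\pmod 2$. Since $p_{\rm in}(P_{r_0})>0$, induction gives $f_{q_r,\iota_r}(h_r)>0$ along the whole run. So the run never reaches $q_{\rm halt}$.

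*Step 3: smooth functions for an infinite run.* Assume that the run is infinite. Fix, independently of $r_0$, a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
$$\varepsilon_r=\tfrac14-2^{-r-3},\qquad d_r(t)=\max_i\Big|\frac{t_i}{P_{r,i}}-1\Big|,$$
$$\chi_r(t)=\prod_{i=1}^2\chi\Big(2^{r+5}\Big(\Big|\frac{t_i}{P_{r,i}}-1\Big|-\varepsilon_r\Big)\Big).$$
Then $\chi_r$ is smooth. It equals $1$ where $d_r\le\varepsilon_r$ and vanishes where $d_r\ge\varepsilon_r+2^{-r-5}$. Define
$$g_r=\delta\,2^{-13r}\chi_r,\qquad f_q=\sum_{r:\,q_r=q}g_r.$$
Clearly $f_q\ge0$, $f_q(0)=0$ and $f_{q_{\rm halt}}=0$. If $p_{\rm in}(t)>0$, then $d_{r_0}(t)\le\sqrt\delta\le\varepsilon_{r_0}$. Hence $p_{\rm in}\le g_{r_0}\le f_{q_{\rm in}}$ on $[0,1]^2$.

We claim that, for every edge $\mathsf e$ leaving $q_r$ and all $t,t'\in[0,1]^2$,
$$2^{-13}g_r(t)\le2^{-r-1}p_{\mathsf e}(t,t')+\begin{cases}g_{r+1}(t')&\text{if }\mathsf e=\mathsf e_r,\\0&\text{otherwise.}\end{cases} \tag{3.11}$$
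This is clear if $\chi_r(t)=0$, and also if $\mathsf e=\mathsf e_r$ and $\chi_{r+1}(t')=1$. Otherwise $d_r(t)<\varepsilon_r+2^{-r-5}<\frac14$, and one of three cases occurs.

- We have $\mathsf e=\mathsf e_r$ and $d_{r+1}(t')>\varepsilon_{r+1}=\varepsilon_r+2^{-r-4}$. Since $d_{r+1}(D_{\mathsf e}t)=d_r(t)$ and $d_{r+1}$ is $2^{r+1}$-Lipschitzian, we get $\|t'-D_{\mathsf e}t\|\ge2^{-2r-6}$.
- The edge $\mathsf e$ is a decrement, but counter $i$ is zero. Then $t_i>\frac34$, so $|t_i'-2t_i|>\frac12$.
- The edge $\mathsf e$ is a zero test, but counter $i$ is positive. Then $\frac342^{-r}<t_i<\frac58$, so $t_i(1-t_i)\ge2^{-r-2}$.

In each case $p_{\mathsf e}(t,t')\ge2^{-4r-12}$. Thus $2^{-r-1}p_{\mathsf e}(t,t')\ge2^{-5r-13}\ge2^{-13}g_r(t)$, which proves (3.11). Summing over all $r$ with $q_r=q$, we obtain, for each edge $\mathsf e:q\to q'$,
$$2^{-13}f_q(t)\le p_{\mathsf e}(t,t')+f_{q'}(t').$$

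*Step 4: proof of* (b). The derivatives of $\chi_r$ of order at most $4$ are bounded by an absolute constant times $2^{8r}$. Hence the even function $h\mapsto f_q(t(h))$ has $C^4$ norm $O(\delta)$, uniformly in $q$ and $r_0$. Its Fourier coefficients $b_{q,\omega}$, $\omega\in\mathbb Z^2$, are real. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_{\omega\ne0}|\omega|^2|b_{q,\omega}|\le\Big(\sum_{\omega\ne0}|\omega|^{-4}\Big)^{1/2}\Big(\sum_\omega|\omega|^8b_{q,\omega}^2\Big)^{1/2}\le C_0\delta,$$
where $C_0$ is an absolute constant. We fix $\delta$ so that $C_0\delta\le\frac12$.

For $\omega\ne0$, let $b^\pm_{q,\omega}\ge0$ be the positive and negative parts of $b_{q,\omega}$, and put $b^\pm_{q,0}=1-\sum_{\omega\neq0}b^\pm_{q,\omega}\ge0$. Define signals in $\ell^2(\mathbb Z^2;\mathbb C)$ by
$$(u^\pm_{q,\iota})_n=\Big(\sqrt{b^\pm_{q,\omega}}\;e^{in\,\omega\cdot\theta^\iota}\Big)_{\omega\in\mathbb Z^2}.$$
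With $h=(n-l)\theta^\iota$, their kernels satisfy
$$1-K_{u^\pm_{q,\iota}}(n,l)=\sum_{\omega\ne0}b^\pm_{q,\omega}\big(1-\cos(\omega\cdot h)\big).$$
Since $f_q(0)=0$, it follows that $\Gamma_{q,\iota}=f_q(t^\iota)$. So (3.9) and (3.10) hold by Step 3. The elementary inequality
$$|\sin(\omega\cdot h/2)|\le\sum_j|\omega_j|\,|\sin(h_j/2)| \tag{3.12}$$
gives $1-\cos(\omega\cdot h)\le2|\omega|^2(t^\iota_1+t^\iota_2)$. This proves (3.8), and (3.8) and (2.3) give the regularity bound for these signals.

Finally, take $c^\omega_n=e^{in\,\omega\cdot\theta}$, $\tilde c^\omega_n=ic^\omega_n$ and a constant $w^1$. These satisfy the regularity bound by (3.12), since $|\omega|_1\le4$. In the direct sum of the spaces used, we have a regular solution. □

**Theorem 3.1** *There is an integer $s_0$ with the following property. From a rational $k\in(0,1]$ and an input $r_0$, one can compute a scheme $\Phi$ with $s_0$ stages such that:*

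(a) *If $\mathcal M$ halts on $r_0$, then $\Phi$ is $k$-convergent. For $k<1$, the error relative to $\|x_0-p\|$ decays geometrically, uniformly in $H$, $T$ and $x_0$, where $p$ is the fixed point.*

(b) *Otherwise, there are a $k$-Lipschitzian gradient mapping $T:\ell^2\to\ell^2$ with $T0=0$ and a starting point for which $\{x_n\}$ has no weak limit, $\|x_n\|=1$ and $\|x_n-Tx_n\|=1+k$ for all $n$.*

*Consequently, for each rational $k\in(0,1]$, no algorithm decides whether a given scheme with $s_0$ stages is $k$-convergent.*

*Proof* Let $\Phi$ be Algorithm 3.1 for the system of Lemma 3.4. By Remark 3.1, its number of stages $s_0$ is independent of $k$ and $r_0$.

(a) The system has no solution, so (3.5) holds. Let $p\in\operatorname{Fix}(T)$. By (3.4), $\{\|x_n-p\|\}$ is nonincreasing, and
$$\sum_n\|Ax_n\|^2\le N^2\sum_n\Delta(x_n)\le N^2\|x_0-p\|^2.$$
Lemma 2.1 gives weak convergence to a fixed point. If $k<1$, then $\|Ax\|\ge\frac{1-k}{1+k}\|x-p\|$. Hence (3.4) and (3.5) give
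$$\|x_{n+N}-p\|^2\le\Big(1-\frac{(1-k)^2}{N(1+k)^2}\Big)\|x_n-p\|^2.$$

(b) Take $T$ from Lemma 3.3 and $x_0=\xi(\frac12,0)$. Then $x_n=\xi(\frac12,n)$ and $Tx_n=-kx_n$. This sequence lies in the finite-dimensional space $H_0$, and $\|x_{n+1}-x_n\|$ is a positive constant. So it has no weak limit.

The last assertion follows from Lemma 2.5. □

The same schemes settle the corresponding question for strong convergence of (1.5).

**Theorem 3.2** *Let $\Phi$ be the scheme of Theorem 3.1 with $k=1$, and consider*
$$x_{n+1}=\alpha_n\rho U(x_n)+\gamma_nx_n+\big((1-\gamma_n)I-\alpha_n\mu F\big)\Phi_T(x_n). \tag{3.13}$$

(a) *If $\mathcal M$ halts on $r_0$, then $\{x_n\}$ converges strongly to the solution $z$ of (2.1) for every nonexpansive $T:H\to H$ with a fixed point, every $x_0$ and all data satisfying Assumption 2.1.*

(b) *Otherwise, there are such data on $\ell^2$, with $F=I$, $U$ constant, $\rho=\mu=1$, $\gamma_n=0$ and $\alpha_n=1/(n+4)$, for which $\{x_n\}$ has no weak limit.*

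*Consequently, it is undecidable whether a given scheme with $s_0$ stages has the convergence property in* (a).

*Proof* (a) Put $\sigma=\nu-\rho\tau>0$, $g=\rho U(z)-\mu F(z)$, $e_n=\|x_n-z\|^2$ and $\Delta_n=\Delta(x_n)$. By Lemma 2.2,
$$\|x_{n+1}-z-\alpha_ng\|\le(\alpha_n\rho\tau+\gamma_n)\|x_n-z\|+(1-\gamma_n-\alpha_n\nu)\|\Phi_T(x_n)-z\|.$$
The two weights are nonnegative and sum to $1-\sigma\alpha_n$. By (3.4) and induction, $\|x_n-z\|\le\max\{\|x_0-z\|,\|g\|/\sigma\}$. Squaring the displayed inequality and using convexity and (3.4), we get, for large $n$,
$$e_{n+1}\le(1-\sigma\alpha_n)e_n-\tfrac12\Delta_n+2\alpha_n\langle g,x_{n+1}-z\rangle. \tag{3.14}$$

We have $x_{n+1}-\Phi_T(x_n)\to0$. The mapping $\Phi_T$ is Lipschitzian, and $\Delta$ is Lipschitzian on bounded sets. Hence (3.5) gives
$$\|Ax_{n+1}\|^2\le N\sum_{i=1}^N\Delta_{n+i}+o(1). \tag{3.15}$$

Fix $\varepsilon>0$. There is $c>0$ such that $2\langle g,x_n-z\rangle\le\varepsilon+c\|Ax_n\|^2$ for all $n$. Indeed, otherwise there would be indices $n_j$ with $Ax_{n_j}\to0$ and $2\langle g,x_{n_j}-z\rangle>\varepsilon$. By Lemma 2.1, a weak cluster point of $\{x_{n_j}\}$ would then contradict (2.1).

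Combining this bound with (3.14) and (3.15), we find $n_0$ such that, for $n\ge n_0$, we have $cN^2\alpha_n\le\frac12$ and
$$e_{n+1}\le(1-\sigma\alpha_n)e_n+2\varepsilon\alpha_n-\tfrac12\Delta_n+cN\alpha_n\sum_{i=1}^N\Delta_{n+i}.$$
Let $\pi_{j,n}=\prod_{l=j+1}^n(1-\sigma\alpha_l)$. Iterating and using $\sum_j\sigma\alpha_j\pi_{j,n}\le1$, we obtain
$$e_{n+1}\le\pi_{n_0-1,n}\,e_{n_0}+\frac{2\varepsilon}\sigma+\sum_{j=n_0}^n\pi_{j,n}\Big(cN\alpha_j\sum_{i=1}^N\Delta_{j+i}-\tfrac12\Delta_j\Big).$$
Since $\pi_{j,n}$ is nondecreasing in $j$, each $\Delta_l$ with $l\le n$ has a nonpositive total coefficient in the last sum. The terms with $l>n$ contribute at most $cN^2(\sup_l\Delta_l)\sum_{j=n-N+1}^n\alpha_j$, which tends to $0$. Also $\pi_{n_0-1,n}\to0$ by (A2). Hence $\limsup_ne_n\le2\varepsilon/\sigma$. Since $\varepsilon$ is arbitrary, $x_n\to z$.

(b) Take $T$ from Lemma 3.3, $U\equiv2e$ and $x_0=\xi(\frac34,0)$. We claim that
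$$x_n=\xi(s(n),n),\qquad s(n)=\frac12+\frac3{4(n+3)}.$$
If this holds for $n$, then (3.6) gives
$$x_{n+1}=\frac{2e+(n+3)\,\xi(1-s(n),n+1)}{n+4}.$$
Since $4(n+3)(1-s(n))=2n+3$, the numerator has squared norm $4+(2n+3)+(n+3)^2=(n+4)^2$. So $x_{n+1}$ is a unit vector. Its coordinate along $e$ is $s(n+1)$, and its remaining part is a positive multiple of $\zeta_{n+1}$. This proves the claim. The sequence lies in $H_0$ and $\{\zeta_n\}$ diverges, so $\{x_n\}$ has no weak limit. □

## 4 Applications

In this section, we specialize Theorem 3.1 and examine how far it extends. The convergence statement covers all $k$-Lipschitzian mappings, while the counterexample is a gradient. The theorem therefore applies to every class in between.

**Corollary 4.1** *Consider methods of the form (1.6) with $s_0$ stages and with $G$ in place of $I-T$. In each of the following cases, it is undecidable whether the method converges weakly to a solution for every solvable problem, on every Hilbert space and from every starting point.*

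(a) *The problem is (1.2) with $C=H$, and $G$ is $\alpha$-inverse strongly monotone for a fixed rational $\alpha>0$.*

(b) *The problem is to minimize a $\sigma$-strongly convex function $f$ with $L$-Lipschitzian gradient, for fixed rational numbers $0\le\sigma<L$, and $G=\nabla f$.*

(c) *The problem is (1.3), where $\varphi$ may take the value $+\infty$ and the resolvent $J$ is everywhere defined and firmly nonexpansive, and $G=I-J$.*

*Proof* In each case we choose $T$ so that $I-T$ is a fixed rational multiple of $G$.

(a) The mapping $T=I-2\alpha G$ is nonexpansive exactly when $G$ is $\alpha$-inverse strongly monotone.

(b) The mapping $T=I-\frac2{L+\sigma}\nabla f$ is $k$-Lipschitzian with $k=\frac{L-\sigma}{L+\sigma}$. The mapping $k\nabla\psi$ of Lemma 3.3 arises from the admissible function $f=\frac{L+\sigma}4\|\cdot\|^2-\frac{L-\sigma}2\psi$.

(c) The mapping $T=2J-I$ is nonexpansive. For $\psi$ as in Lemma 3.3, $\frac12(I+\nabla\psi)$ is a nonexpansive gradient of a convex function. By Moreau's theorem [27], every such mapping is the proximal mapping of a proper lower semicontinuous convex function $\varphi$. It is therefore the resolvent of (1.3) with $C=H$ and $F_1=0$. □

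For contractions, we can determine the exact difficulty of the problem. Say that a scheme *has horizon $N$* if
$$\min_{1\le n\le N}\|x_n-p\|\le\tfrac12\|x_0-p\|$$
for every $H$, every $k$-Lipschitzian $T$ with fixed point $p$, and every $x_0$.

**Corollary 4.2** *Let $k\in(0,1)$ be rational. A scheme is $k$-convergent if and only if it has some horizon. The set of $k$-convergent schemes is recursively enumerable and many-one complete. No computable function of the coefficients bounds the least horizon of every $k$-convergent scheme with $s_0$ stages.*

*Proof* The mapping $\Phi_T$ is Lipschitzian and fixes $p$. So a horizon gives geometric convergence. If there is no horizon, choose for each $N$ a counterexample with $p=0$ and $\|x_0\|=1$. Lemma 2.4 then gives an orbit with $\|x_n-p\|\ge\frac12$ for all $n$.

With $p=0$, the first $N$ steps of a scheme with $s$ stages take place in dimension at most $sN+1$. By Kirszbraun's theorem, finitely many points and values come from a $k$-Lipschitzian mapping exactly when they satisfy the pairwise Lipschitz inequalities. Thus having horizon $N$ is a first-order sentence about real numbers with rational coefficients, and it is decidable by Tarski's theorem [28].

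Searching over $N$ proves recursive enumerability. Completeness follows from Theorem 3.1 and Lemma 2.5. A computable bound on the horizon would turn this search into a decision procedure, contrary to Theorem 3.1. □

Next, we show that negative coefficients cannot be avoided. Call a scheme *convex* if it is built from the identity by the operations $\Phi\mapsto T\circ\Phi$ and $(\Phi',\Phi'')\mapsto\beta\Phi'+(1-\beta)\Phi''$ with rational $0<\beta<1$. Replacing $T$ by a scalar variable gives a polynomial $\phi$ whose coefficients are nonnegative and sum to $1$. Let $X$ be the set of exponents that occur in $\phi$. The following test is elementary and is in the spirit of Kirk [29].

**Proposition 4.1** *A convex scheme is $1$-convergent if and only if the numbers $i-j$, with $i,j\in X$, have greatest common divisor $1$.*

*Proof* Suppose that some $g\ge2$ divides all these differences. Let $T$ be multiplication by $e^{2\pi i/g}$ on $\mathbb C$. Then $\operatorname{Fix}(T)=\{0\}$ and $\Phi_T$ preserves norms, so the scheme is not $1$-convergent.

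For the converse, let $T$ be nonexpansive and $p\in\operatorname{Fix}(T)$. Every convex scheme gives a nonexpansive mapping that fixes $p$. We claim that, for every convex scheme and every sequence $\{x_n\}$,
$$\|x_n-p\|^2-\|\Phi_T(x_n)-p\|^2\to0\quad\Longrightarrow\quad\Phi_T(x_n)-T^ix_n\to0\ \text{ for all }i\in X.$$
This is trivial for the identity, and it passes from $\Phi$ to $T\circ\Phi$ by nonexpansiveness. It passes to convex combinations by the identity
$$\|\beta u+(1-\beta)v\|^2=\beta\|u\|^2+(1-\beta)\|v\|^2-\beta(1-\beta)\|u-v\|^2.$$

If the greatest common divisor is $1$, then some power $\phi^r$ contains two consecutive exponents $i$ and $i+1$. Let $\{x_n\}$ be an orbit of $\Phi_T$. Since $\|x_n-p\|$ converges, the claim applies to the convex scheme $\Phi^r$. It gives $x_{n+r}-T^ix_n\to0$ and $x_{n+r}-T^{i+1}x_n\to0$. Hence $x_{n+r}-Tx_{n+r}\to0$, and Lemma 2.1 applies. □

**Example 4.1** The Ishikawa method (1.4) with constant rational parameters in $(0,1)$ has $X=\{0,1,2\}$ and is $1$-convergent. The scheme $\frac12(I+T^2)$ has $X=\{0,2\}$ and is not. By Theorem 3.1, no effective test of this kind extends to all schemes with $s_0$ stages. In particular, their convergence is not characterized by any finite Boolean combination of rational polynomial inequalities in the coefficients.

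**Remark 4.1** The construction has three further consequences.

- Any finite part of the orbit in Theorem 3.1(b) also occurs in finite dimension. It suffices to replace $T$ by $P_ET|_E$, where $E$ is spanned by the points and values used. So, for rational $k<1$, it is also undecidable whether the worst-case relative error after $n$ steps, taken over all finite-dimensional problems, tends to zero.
- If $\operatorname{Fix}(T)\ne\emptyset$, the schemes of Theorem 3.1 have no periodic orbits other than fixed points of $T$. On any other periodic orbit, (3.4) would give $\Delta=0$. The proofs of Lemmas 3.1 and 3.2 would then produce periodic signals $c^\omega$, contrary to Lemma 2.6. Thus a search for cycles never detects their divergence.
- Choose $r_0$ so that $\mathcal M$ searches for a contradiction in ZFC. If ZFC is consistent, the resulting scheme is not $k$-convergent. By Gödel's second incompleteness theorem, ZFC cannot prove this.

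## 5 Conclusions

In this paper, we have shown that convergence for all nonexpansive mappings with a fixed point in Hilbert spaces is an undecidable property of explicit one-step methods with rational coefficients. The same is true for contractions, for gradient and resolvent methods, and for the strong convergence of the hybrid viscosity method (3.13). A complete and effective convergence criterion is therefore possible only for restricted families, such as the convex schemes.

Our schemes use many stages and large extrapolation steps, and they are not intended for computation. We have not determined the least possible value of $s_0$, whether the problem is decidable in a fixed finite dimension, or whether the $1$-convergent schemes form a recursively enumerable set.
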